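\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,parskip,booktabs,enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Reg}{\textnormal{Regret}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
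\newcommand{\ind}[1]{\mathbb{I}[#1]}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{\textbf{AdaTrie: The Optimal Trade-off between Optimizer State and Regret for Coordinate-wise Adaptive Methods}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diagonal adaptive methods such as AdaGrad store one extra number per parameter. Many optimizers shrink this state by factoring, sharing, sketching or quantizing it, but the best regret attainable with a given number of bits has not been determined. We determine it for every profile of gradient scales. Let $a_i$ bound the Euclidean norm of the gradient sequence in coordinate $i\le d$, and let $\lambda_S$ solve $\sum_i\log_2(1+a_i^2/\lambda_S^2)=S$. For online convex optimization on the cube over a long horizon, with the order of the coordinates unknown, the optimal regret with $S$ bits of state is
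\[
\norm{\ab}_1+\sqrt{dS}\,\lambda_S ,
\]
up to universal constant factors in the regret and in $S$, and up to the storage of one shared exponent. The first term is the bound of AdaGrad. The upper bound is attained by \textbf{AdaTrie}, which needs no knowledge of $\ab$ and reads all its step sizes from the shape of a binary tree. The lower bound holds for every randomized optimizer that acts on each weight through order-preserving maps, however it processes the gradients. It follows that the worst-case ratio to the bound of AdaGrad is $\Theta(1+\sqrt{d/S})$. For power laws $a_i=i^{-\beta}$, matching AdaGrad up to a constant takes $\Theta(d)$ bits if $1/2<\beta<1$, and only $\Theta(d^{1/(2\beta-1)})$ bits if $\beta>1$.
\end{abstract}

\section{Introduction}

Large models are commonly trained with a separate step size for each parameter. The classical justification is the regret bound of diagonal AdaGrad~\citep{duchi2011,mcmahan2010}. On a domain of $\ell_\infty$-diameter $D$, its regret is at most $\sqrt2D\norm{\ab}_1$, where $a_i$ is the Euclidean norm of the gradients seen in coordinate $i$. A single step size gives $O(D\sqrt d\norm{\ab}_2)$, which can be $\sqrt d$ times larger. The improvement costs memory: AdaGrad and Adam~\citep{kingma2015} keep a buffer of scales as large as the model.

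Two families of methods reduce this cost. One stores fewer numbers, by factoring, sharing or sketching the buffer~\citep{shazeer2018,anil2019,spring2019,chen2020,zhang2025}. The other stores shorter numbers~\citep{golovin2013,dettmers2022,li2023}. \citet{anil2019} and \citet{chen2020} studied how regret degrades as the state shrinks. Their bounds approach that of AdaGrad when the gradient scales agree with a cover or tensor structure fixed in advance. These results leave the underlying question unanswered: \emph{what is the smallest regret that can be guaranteed with $S$ bits of optimizer state?}

We answer this question for each profile $\ab$ separately. Our algorithm, \textbf{AdaTrie}, partitions the coordinates into dyadic blocks and splits a block when a randomly dithered gradient entry crosses a threshold. The depth of a block determines its step size, so no number is stored for any block or coordinate. The algorithm thus learns the location of a large coordinate only as accurately as its size warrants. We then show that no order-preserving optimizer does better by more than constant factors.

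The contributions of this paper are the following.
\begin{itemize}[itemsep=0em,topsep=0em]
\item With $12s+1$ bits and one integer exponent, AdaTrie has expected regret $O(D\norm{\ab}_1+D\sqrt{ds}\,\lambda_s(\ab))$ for all profiles at once (Theorem~\ref{thm:upper}). This holds on every compact convex domain and against adaptive adversaries.
\item For every positive profile we prove a matching lower bound on the cube (Theorem~\ref{thm:lower}). It covers nonlinear, time-varying and computationally unbounded update rules. To our knowledge it is the first lower bound on regret in terms of the number of bits of optimizer state.
\item We obtain the worst-case price of limited state, and the number of bits needed to match AdaGrad under power-law scales (Corollaries~\ref{cor:worst} and~\ref{cor:power}).
\end{itemize}
Appendix~\ref{sec:related} discusses earlier work, and Appendix~\ref{sec:analysis} contains the proofs.

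\section{Algorithm and Theoretical Results}

\subsection{Preliminaries}

\paragraph{Notation} Let $[d]=\{1,\dots,d\}$ and $(z)_+=\max\{z,0\}$. Entropy and mutual information are measured in bits. For $\Pb\in\R^d_+$, let $\norm{\x}_\Pb^2=\sum_iP_ix_i^2$. The restriction of $\ab$ to a set $v$ of coordinates is $\ab_v$. We use the convention $0/0=0$.

\paragraph{Setting and assumptions} In round $t\in[T]$ the learner plays $\x_t\in\X$, suffers a convex loss $f_t(\x_t)$, and observes $\g_t\in\partial f_t(\x_t)$. Its regret is
\[
\Reg_T=\sum_{t=1}^Tf_t(\x_t)-\inf_{\x\in\X}\sum_{t=1}^Tf_t(\x).
\]
In the upper bound, $f_t$ and $\g_t$ may depend on everything that happened before round $t$, including the learner's earlier random choices.

\begin{ass}[Bounded domain]\label{ass:domain}
The set $\X\subseteq\R^d$ is non-empty, compact and convex, with $\ell_\infty$-diameter at most $D>0$.
\end{ass}

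\begin{ass}[Gradient profile]\label{ass:profile}
There is a non-zero $\ab\in\R^d_+$ such that $\E\big[\sum_{t=1}^Tg_{t,i}^2\big]\le a_i^2$ for all $i\in[d]$.
\end{ass}

The algorithm is given $D$, but neither $\ab$ nor $T$. Both of our bounds are expressed through one quantity.

\begin{defn}[Resolution]\label{def:resolution}
For non-zero $\ab\in\R^d_+$ and $s>0$, let $\lambda_s(\ab)$ be the unique $\lambda>0$ with
\[
\sum_{i=1}^d\log_2\Big(1+\frac{a_i^2}{\lambda^2}\Big)=s .
\]
\end{defn}

The resolution decreases in $s$ and does not depend on the order of the coordinates. As in reverse water-filling, a coordinate far above the resolution is charged about $2\log_2(a_i/\lambda)$ bits, and a coordinate far below it is charged a fraction of a bit.

\subsection{A Succinct Max-Buffer}\label{sec:trie}

Let $\bar d=2^J$ be the power of two with $d\le\bar d<2d$, and add $\bar d-d$ dummy coordinates whose gradients vanish. We use an infinite rooted tree. For $j\le J$, its nodes at depth $j$ are the $2^j$ dyadic blocks of $[\bar d]$ of size $2^{J-j}$, ordered by inclusion. Below each singleton hangs an infinite path of copies of that singleton. We write $j(v)$ for the depth of a node $v$ and $|v|$ for its number of coordinates.

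\begin{defn}[Trie of a vector]\label{def:trie}
For $\Mb\in\R^{\bar d}_+$ and $\ell\in\mathbb Z$, put $M_v=\max_{i\in v}M_i$ and
\[
\T^\ell(\Mb)=\{v:\ M_v>2^{\ell+j(v)}\}.
\]
For a positive integer $N$, the \emph{$N$-trie} of $\Mb\ne\mathbf 0$ is the pair $(\ell,\T^\ell(\Mb))$, where $\ell$ is the smallest integer with $|\T^\ell(\Mb)|\le N$.
\end{defn}

Each set $\T^\ell(\Mb)$ is finite and contains all ancestors of its nodes. It shrinks as $\ell$ grows, is empty for large $\ell$, and has unbounded size as $\ell\to-\infty$. So the $N$-trie is well defined.

A \emph{cell} of a trie $(\ell,\T)$ is a node outside $\T$ all of whose proper ancestors lie in $\T$. The cells partition $[\bar d]$, and there are at most $N+1$ of them. A preorder traversal that writes $1$ for each node of $\T$ and $0$ for each cell is a prefix-free code for $\T$ of length at most $2N+1$.

\begin{algorithm}[t]
\caption{\textsc{Insert}$(i,y)$ for $y>0$, acting on the state $(\ell,\T)$ with budget $N$}
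\label{alg:insert}
\begin{algorithmic}[1]
\STATE If $\ell$ is undefined, set $\ell=\lceil\log_2y\rceil-N$
\STATE $\T\leftarrow\T\cup\{v:\ i\in v,\ y>2^{\ell+j(v)}\}$
\WHILE{$|\T|>N$}
\STATE $\T\leftarrow\{v\in\T:\ v\text{ has a child in }\T\}$, \quad $\ell\leftarrow\ell+1$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The trie of a running maximum can be maintained exactly, without access to the vector itself.

\begin{prop}\label{prop:trie}
Let the state be the $N$-trie of $\Mb$, or let $\ell$ be undefined and $\T=\emptyset$ if $\Mb=\mathbf 0$. After Algorithm~\ref{alg:insert}, the state is the $N$-trie of the vector $\Mb'$ obtained by replacing $M_i$ with $\max\{M_i,y\}$.
\end{prop}

\begin{proof}
Line 2 produces $\T^\ell(\Mb')$. Since $M'_v$ is the maximum of $M'_w$ over the children $w$ of $v$, a node belongs to $\T^{\ell+1}(\Mb')$ exactly when it has a child in $\T^\ell(\Mb')$. Hence line 4 preserves the identity $\T=\T^\ell(\Mb')$.

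It remains to rule out levels below the value of $\ell$ in line 2. If $\Mb\ne\mathbf 0$, then $|\T^{\ell-1}(\Mb')|\ge|\T^{\ell-1}(\Mb)|>N$. If $\Mb=\mathbf 0$, then $\T^{\ell-1}(\Mb')$ is a path with $N+1$ nodes.
\end{proof}

\subsection{Upper Bound}

AdaTrie is given in Algorithm~\ref{alg:adatrie}. By Proposition~\ref{prop:trie}, it maintains the trie of the virtual buffer $M_i=\max_tg_{t,i}^2/U_{t,i}$, where the $U_{t,i}$ are independent uniform variables. Apart from the iterate, only $(\ell,\T)$ is carried from one round to the next. On a cube, line 9 is the coordinate-wise step $x_{t,i}-Dg_{t,i}/P_{t,i}$ followed by clipping, so each $P_{t,i}$ can be used and discarded at once.

\begin{algorithm}[t]
\caption{AdaTrie}
\label{alg:adatrie}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\X$, $D$, $\x_1\in\X$, integer $s\ge1$. Set $N=6s$ and $\T=\emptyset$, and leave $\ell$ undefined.
\FOR{$t=1$ \textbf{to} $T$}
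\STATE Play $\x_t$ and receive $\g_t\in\partial f_t(\x_t)$
\FOR{$i=1$ \textbf{to} $d$}
\STATE Draw $U_{t,i}$ uniformly from $(0,1]$
\STATE If $g_{t,i}\ne0$, call \textsc{Insert}$(i,\,g_{t,i}^2/U_{t,i})$
\STATE Set $P_{t,i}=\sqrt{2^{\ell+j(u)}/|u|}$, where $u$ is the cell containing $i$ \ ($P_{t,i}=0$ if $\ell$ is undefined)
\ENDFOR
\STATE Choose $\x_{t+1}\in\argmin_{\x\in\X}\big\{D\inner{\g_t}{\x}+\frac12\norm{\x-\x_t}_{\Pb_t}^2\big\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
The state of Algorithm~\ref{alg:adatrie} consists of at most $12s+1$ bits and the integer $\ell$. Under Assumptions~\ref{ass:domain} and~\ref{ass:profile},
\[
\E[\Reg_T]\le16D\norm{\ab}_1+270D\sqrt{ds}\,\lambda_s(\ab).
\]
If all non-zero gradient entries have magnitude in $[1/\rho,\rho]$ with $\rho\ge2$, then $\ell$ has a prefix-free encoding of expected length $O(\log(s+\log_2(\rho dT)))$.
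\end{thm}

The proof is in Appendix~\ref{sec:proof-upper}. The horizon and the dynamic range affect the memory only through one exponent, shared by all coordinates.

\paragraph{On the choice of thresholds} A block $v$ with one well-tuned step size has regret of order $D\sqrt{|v|}\norm{\ab_v}_2$. The dithered maximum over $v$ is typically of order $\norm{\ab_v}_2^2$. A block is therefore split roughly when its regret reaches $Dc$, where $c=\sqrt{2^\ell\bar d}$ is the same for all blocks. Each split costs two bits and adds $O(Dc)$ to the regret, and $c$ rises just enough to respect the budget.

\begin{remark}
Two ingredients appear in StoSignSGD~\citep{yu2026}: a running maximum as the scale of a coordinate, and a uniformly dithered one-bit test whose success probability is affine in its input (their Proposition~1). There the test quantizes the update and the maximum is stored for each coordinate. Here the test decides when the stored state changes. The values $g_{t,i}^2/U_{t,i}$ are the priorities used in priority sampling~\citep{duffield2007}.
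\end{remark}

\subsection{Lower Bound}

A lower bound on optimizer state must limit how the weights themselves serve as memory. Without any limit, one real number could encode both a weight and its AdaGrad accumulator. We rule this out by a monotonicity condition.

\begin{defn}[Order-preserving optimizer]\label{def:model}
Let $\X=[-1,1]^d$. An order-preserving optimizer has a register $z_k\in\R$ for each $k\in[d]$, a state $\sigma$ taken from a fixed prefix-free set of binary strings, and a read-only random tape $R$. In round $t$:
\begin{enumerate}[itemsep=0em,topsep=0em]
\item It plays $x_{t,k}=\psi_k(z_k)$, where the non-decreasing maps $\psi_k:\R\to[-1,1]$ are determined by $(t,\sigma,R)$.
\item It sets $z_k\leftarrow\phi_k(z_k)$ and replaces $\sigma$. The non-decreasing maps $\phi_k:\R\to\R$ and the new state are determined by $(t,\sigma,\g_t,R)$.
\end{enumerate}
All dependences are Borel measurable. The optimizer \emph{uses $S$ bits} on a loss sequence if, in every round, the expected length of $\sigma$ is at most $S$.
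\end{defn}

The registers, the clock, the random tape and all computation within a round are free. The definition covers every clipped update $\x_{t+1}=\mathrm{clip}(\theta_t\x_t-\mathbf v_t)$ in which $\theta_t\ge0$ and $\mathbf v_t$ are arbitrary functions of $(t,\sigma,\g_t,R)$. This includes AdaTrie, weight decay, and factored, sketched, low-rank, sign-based or orthogonalized updates, with any momentum counted in $\sigma$. It also covers dual averaging with separable regularizers and rounded master weights. It excludes rules that compute their step from the weights, such as layer-wise trust ratios.

Let $\mathcal F_T(\ab)$ be the set of fixed sequences of $T$ convex losses, with specified subgradients, for which some permutation $\pi$ satisfies $\sum_tg_{t,i}^2\le a_{\pi(i)}^2$ for all $i$, whichever points are played. Theorem~\ref{thm:upper} applies to every such sequence.

\begin{thm}\label{thm:lower}
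Let $\ab\in(0,\infty)^d$ have largest entry $a_{\max}$ and smallest entry $a_{\min}$. Let $S\ge1$ and $T\ge d\lceil(a_{\max}/a_{\min})^2\rceil$. There is a finite family $\mathcal H\subseteq\mathcal F_T(\ab)$ such that every order-preserving optimizer that uses $S$ bits on each sequence in $\mathcal H$ has, on one of them,
\[
\E[\Reg_T]\ge\max\Big\{\norm{\ab}_1,\ 2^{-10}\sqrt{dS}\,\lambda_{16S}(\ab)\Big\}.
\]
All non-zero gradient entries in $\mathcal H$ have magnitude between $a_{\min}^3/(8da_{\max}^2)$ and $a_{\max}$.
\end{thm}

The hard sequences hide a few \emph{heavy} coordinates among many \emph{light} ones. In each epoch, a heavy coordinate and some fresh light ones receive the same kind of weak linear loss, with random signs. The light coordinates must follow their signs. The heavy one must stay near zero, because it is penalized at a random time. An order-preserving map that lets some register value follow both signs cannot keep any register value near zero under both signs. So the optimizer has to know which coordinate is heavy, and this knowledge has to pass through its state. Appendix~\ref{sec:proof-lower} gives the details.

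\begin{remark}
The optimizer in Theorem~\ref{thm:lower} may know $\ab$ and $T$, and the losses are fixed in advance. AdaTrie needs none of these advantages. The range of the gradients in $\mathcal H$ is polynomial, so the shared exponent remains cheap on the hard sequences.
\end{remark}

\section{How Many Bits Does Adaptivity Need?}

\subsection{Worst-Case Profiles}

\begin{cor}\label{cor:worst}
Under Assumptions~\ref{ass:domain} and~\ref{ass:profile}, AdaTrie satisfies $\E[\Reg_T]\le(16+390\sqrt{d/s})\,D\norm{\ab}_1$. Conversely, for every integer $1\le S\le d/16$ and every $T\ge d^3$, there is a profile $\ab$ for which the lower bound of Theorem~\ref{thm:lower} is at least $2^{-15}\sqrt{d/S}\,\norm{\ab}_1$.
\end{cor}

Thus a constant number of bits per parameter is necessary and sufficient for matching AdaGrad up to a constant on all profiles. In particular, an order-preserving optimizer for an $n\times n$ matrix that stores $O(n)$ numbers of $b$ bits each loses a factor $\Omega(\sqrt{n/b})$ on some sequence, however these numbers are computed and used.

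\subsection{Power-Law Profiles}

\begin{cor}\label{cor:power}
Let $a_i=i^{-\beta}$ for a fixed $\beta\ge0$. If $\beta>1/2$ and $s=S\le d/16$, then on $[-1,1]^d$ the bounds of Theorems~\ref{thm:upper} and~\ref{thm:lower} are both $\Theta(\norm{\ab}_1+\sqrt d\,S^{1/2-\beta})$. If $\beta<1/2$, then AdaTrie with $s=1$ has expected regret $O(D\norm{\ab}_1)$. The constants depend only on $\beta$.
\end{cor}

\begin{table}[htbp]
\centering
\caption{State needed for regret $O(\norm{\ab}_1)$ when $a_i=i^{-\beta}$, not counting the shared exponent.}
\label{tab:power}
\begin{tabular}{lcc}
\toprule
\textbf{Decay}&$\norm{\ab}_1$&\textbf{Bits}\\
\midrule
$0\le\beta<1/2$&$\Theta(d^{1-\beta})$&$O(1)$\\
$1/2<\beta<1$&$\Theta(d^{1-\beta})$&$\Theta(d)$\\
$\beta=1$&$\Theta(\log d)$&$\Theta(d/\log^2d)$\\
$\beta>1$&$\Theta(1)$&$\Theta(d^{1/(2\beta-1)})$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:power} shows that moderate decay is the expensive case. Slow decay needs only one step size, and fast decay leaves few coordinates worth tracking.

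For $\beta>1$ the gain over fixed blocks is polynomial. With $s$ equal blocks and an exact accumulator for each, the block-wise AdaGrad bound is of order $\sum_v\sqrt{|v|}\norm{\ab_v}_2\ge\sqrt{d/s}$. This is $O(1)$ only when $s=\Omega(d)$. At $\beta=2$, AdaTrie needs $O(d^{1/3})$ bits. That is asymptotically less than it takes to write down the indices of the $d^{1/3}$ largest coordinates.

\section{Conclusion}

The resolution $\lambda_S(\ab)$ governs the regret of order-preserving optimizers with $S$ bits of state, and one algorithm attains the optimum for all profiles. Several limits remain. The bounds match only up to constants in both the regret and the number of bits, and these constants are large. The lower bound needs a polynomially long horizon and does not cover optimizers that compute their steps from the weights. It also uses losses that change over time. The upper bound carries over to stochastic convex optimization by averaging the iterates, but we do not know whether it is tight there.

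\begin{thebibliography}{99}
\small

\bibitem[Ambainis et~al.(2002)]{ambainis2002}
A.~Ambainis, A.~Nayak, A.~Ta-Shma, and U.~Vazirani. Dense quantum coding and quantum finite automata. \emph{Journal of the ACM}, 49(4), 2002.

\bibitem[Andoni et~al.(2011)]{andoni2011}
A.~Andoni, R.~Krauthgamer, and K.~Onak. Streaming algorithms via precision sampling. In \emph{FOCS}, 2011.

\bibitem[Anil et~al.(2019)]{anil2019}
R.~Anil, V.~Gupta, T.~Koren, and Y.~Singer. Memory efficient adaptive optimization. In \emph{NeurIPS}, 2019.

\bibitem[Birman and Solomyak(1967)]{birman1967}
M.~S.~Birman and M.~Z.~Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Matematicheskii Sbornik}, 73(3), 1967.

\bibitem[Chen et~al.(2020)]{chen2020}
X.~Chen, N.~Agarwal, E.~Hazan, C.~Zhang, and Y.~Zhang. Extreme tensoring for low-memory preconditioning. In \emph{ICLR}, 2020.

\bibitem[Cover and Thomas(2006)]{cover2006}
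T.~M.~Cover and J.~A.~Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[Dettmers et~al.(2022)]{dettmers2022}
T.~Dettmers, M.~Lewis, S.~Shleifer, and L.~Zettlemoyer. 8-bit optimizers via block-wise quantization. In \emph{ICLR}, 2022.

\bibitem[Duchi et~al.(2011)]{duchi2011}
J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 12, 2011.

\bibitem[Duffield et~al.(2007)]{duffield2007}
N.~Duffield, C.~Lund, and M.~Thorup. Priority sampling for estimation of arbitrary subset sums. \emph{Journal of the ACM}, 54(6), 2007.

\bibitem[Feinberg et~al.(2023)]{feinberg2023}
V.~Feinberg, X.~Chen, Y.~J.~Sun, R.~Anil, and E.~Hazan. Sketchy: Memory-efficient adaptive regularization with frequent directions. In \emph{NeurIPS}, 2023.

\bibitem[Golovin et~al.(2013)]{golovin2013}
D.~Golovin, D.~Sculley, H.~B.~McMahan, and M.~Young. Large-scale learning with less RAM via randomization. In \emph{ICML}, 2013.

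\bibitem[Hershberger et~al.(2006)]{hershberger2006}
J.~Hershberger, N.~Shrivastava, S.~Suri, and C.~D.~T\'oth. Adaptive spatial partitioning for multidimensional data streams. \emph{Algorithmica}, 46(1), 2006.

\bibitem[Kingma and Ba(2015)]{kingma2015}
D.~P.~Kingma and J.~Ba. Adam: A method for stochastic optimization. In \emph{ICLR}, 2015.

\bibitem[Li et~al.(2023)]{li2023}
B.~Li, J.~Chen, and J.~Zhu. Memory efficient optimizers with 4-bit states. In \emph{NeurIPS}, 2023.

\bibitem[Marc(2026)]{marc2026}
Marc: Preserving adaptive updates with limited optimizer state. arXiv:2612.20521, 2026.

\bibitem[Marsden et~al.(2022)]{marsden2022}
A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant. Efficient convex optimization requires superlinear memory. In \emph{COLT}, 2022.

\bibitem[McMahan and Streeter(2010)]{mcmahan2010}
H.~B.~McMahan and M.~Streeter. Adaptive bound optimization for online convex optimization. In \emph{COLT}, 2010.

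\bibitem[Morris(1978)]{morris1978}
R.~Morris. Counting large numbers of events in small registers. \emph{Communications of the ACM}, 21(10), 1978.

\bibitem[Nguyen and Nguyen(2025)]{nguyen2025}
T.~H.~Nguyen and H.~L.~Nguyen. Lean and mean adaptive optimization via subset-norm and subspace-momentum with convergence guarantees. In \emph{ICML}, 2025.

\bibitem[ReAdam(2026)]{readam2026}
ReAdam: Reformulating Adam for low-bit quantization. arXiv:2612.29311, 2026.

\bibitem[Shazeer and Stern(2018)]{shazeer2018}
N.~Shazeer and M.~Stern. Adafactor: Adaptive learning rates with sublinear memory cost. In \emph{ICML}, 2018.

\bibitem[Shrivastava et~al.(2004)]{shrivastava2004}
N.~Shrivastava, C.~Buragohain, D.~Agrawal, and S.~Suri. Medians and beyond: New aggregation techniques for sensor networks. In \emph{SenSys}, 2004.

\bibitem[Spring et~al.(2019)]{spring2019}
R.~Spring, A.~Kyrillidis, V.~Mohan, and A.~Shrivastava. Compressing gradient optimizers via count-sketches. In \emph{ICML}, 2019.

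\bibitem[Srinivas et~al.(2022)]{srinivas2022}
V.~Srinivas, D.~P.~Woodruff, Z.~Xu, and S.~Zhou. Memory bounds for the experts problem. In \emph{STOC}, 2022.

\bibitem[Streeter and McMahan(2010)]{streeter2010}
M.~Streeter and H.~B.~McMahan. Less regret via online conditioning. arXiv:1002.4862, 2010.

\bibitem[Woodworth and Srebro(2019)]{woodworth2019}
B.~Woodworth and N.~Srebro. Open problem: The oracle complexity of convex optimization with limited memory. In \emph{COLT}, 2019.

\bibitem[Yang et~al.(2026)]{yang2026}
S.~Yang, Y.~Wan, Y.~Wang, and L.~Zhang. Efficient preconditioned optimization methods with frequent directions. arXiv:2610.16792, 2026.

\bibitem[Yu et~al.(2026)]{yu2026}
D.~Yu, R.~Pan, Y.~Liu, D.~Zou, and T.~Zhang. StoSignSGD: Unbiased structural stochasticity fixes SignSGD for training large language models. arXiv:2604.15416, 2026.

\bibitem[Zhang et~al.(2025)]{zhang2025}
Y.~Zhang, C.~Chen, Z.~Li, T.~Ding, C.~Wu, D.~P.~Kingma, Y.~Ye, Z.-Q.~Luo, and R.~Sun. Adam-mini: Use fewer learning rates to gain more. In \emph{ICLR}, 2025.

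\end{thebibliography}

\newpage
\appendix

\section{Related Work}\label{sec:related}

\paragraph{Memory-efficient adaptive methods}
Adafactor~\citep{shazeer2018} keeps row and column statistics of each weight matrix. SM3~\citep{anil2019} keeps one number for each set in a cover of the coordinates, and extreme tensoring~\citep{chen2020} keeps one for each slice of a tensor. These two methods come with regret bounds that depend on how well the chosen structure fits the gradients. \citet{spring2019} store optimizer statistics in sketches. Adam-mini~\citep{zhang2025} and subset-norm step sizes~\citep{nguyen2025} share one scale within each block of a fixed partition. Low-rank sketches address the different task of compressing a full-matrix preconditioner~\citep{feinberg2023,yang2026}.

Quantized optimizers store eight or four bits per entry, together with scaling factors~\citep{dettmers2022,li2023,readam2026}. The closest earlier result that we know with both a bit count and a regret bound is due to \citet{golovin2013}. They set per-coordinate step sizes from approximate counters~\citep{morris1978}, which take $O(\log\log T)$ bits per coordinate and count non-zero gradients of known bounded size. Theorem~\ref{thm:upper} adapts to unknown magnitudes, has no per-coordinate dependence on $T$, and extends below one bit per parameter.

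\paragraph{Lower bounds}
\citet{streeter2010} separated per-coordinate step sizes from a global non-increasing one. Their example combines an absolute-value loss, which punishes large steps, with a succession of linear losses, which punish small steps. Our construction builds on this conflict. It adds hidden roles and random signs, which make the argument work for all order-preserving rules and turn it into a bound on information. The final step is the standard entropy argument for random access codes~\citep{ambainis2002}.

The Marc preprint~\citep{marc2026} also studies limited optimizer state and proves a minimax lower bound. That bound rests on continuous nonlinear approximation and concerns low-dimensional continuous codes, while ours concerns bits and regret. Memory lower bounds are also known for high-accuracy convex optimization~\citep{woodworth2019,marsden2022} and for prediction with experts~\citep{srinivas2022}. They count all memory. We give the weights for free and count what is stored beside them.

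\paragraph{Streaming summaries}
Dividing weights by independent uniform variables and keeping the largest results underlies priority sampling~\citep{duffield2007} and precision sampling~\citep{andoni2011}. Adaptive dyadic partitions with counters at their nodes are used in the q-digest~\citep{shrivastava2004} and by \citet{hershberger2006}. Splitting a block when a product of its size and its mass is large goes back to \citet{birman1967}. AdaTrie combines these ideas in a way that needs no counters, because the trie of a maximum can be coarsened exactly.

\section{Analysis}\label{sec:analysis}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof-upper}

\subsubsection{Setup}

Call one pass through lines 5--7 of Algorithm~\ref{alg:adatrie} a \emph{step}. At any moment, let $M_i$ be the largest value inserted so far at coordinate $i$, or zero if there is none. By Proposition~\ref{prop:trie}, the state is the $N$-trie of $\Mb$ once $\Mb\ne\mathbf 0$.

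Let $m_i$ be the smallest integer power of $\sqrt2$ that is at least $\sqrt{M_i}$, with $m_i=0$ if $M_i=0$. For a cell $u$ and $i\in u$, define
\[
c=\sqrt{2^\ell\bar d},\qquad h_u=\sqrt{2^{\ell+j(u)}},\qquad w_u=h_u\sqrt{|u|},\qquad Q_i=\frac{w_u}{|u|}=\frac{h_u^2}{w_u}.
\]
While $\ell$ is undefined, all four quantities are zero. The value $P_{t,i}$ is $Q_i$ just after step $(t,i)$. Neither $c$ nor any $m_i$ ever decreases.

For each cell $u$ and each $i\in u$, we have
\begin{equation}\label{eq:cell}
m_i\le h_u,\qquad w_u=\max\{c,m_i\},\qquad\text{and}\qquad m_i>c\ \Longrightarrow\ |u|=1,\ Q_i=m_i .
\end{equation}
Indeed, $u\notin\T$ gives $M_i\le h_u^2$, and $h_u$ is a power of $\sqrt2$, so $m_i\le h_u$. If $j(u)\le J$, then $|u|=2^{J-j(u)}$, so $w_u=c\ge h_u\ge m_i$. If $j(u)>J$, then $u$ and its parent are copies of $\{i\}$, and the parent lies in $\T$. Hence $M_i>h_u^2/2$, which gives $m_i=h_u=w_u=Q_i>c$. This proves~\eqref{eq:cell}.

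Let $\kappa=\sum_{k\ge0}2^{-k/2}=2+\sqrt2$. We mark values after the last step by a superscript $\mathrm f$, and put
\[
W=(N+1)c^{\mathrm f}+\sum_{i=1}^dm_i^{\mathrm f}.
\]
The distinct values taken by $c$ sum to at most $\kappa c^{\mathrm f}$, and those taken by $m_i$ sum to at most $\kappa m_i^{\mathrm f}$.

We have $P_{t,i}>0$ whenever $g_{t,i}\ne0$. With $\Pb_0=\mathbf 0$, Lemma~\ref{lem:regret} therefore gives
\begin{equation}\label{eq:split}
\Reg_T\le\frac D2(V_1+V_2),\qquad V_1=\sum_{t,i}(P_{t,i}-P_{t-1,i})_+,\qquad V_2=\sum_{t,i}\frac{g_{t,i}^2}{P_{t,i}} .
\end{equation}
We bound $V_1$ and $V_2$ by $W$, and then bound $\E[W]$.

\subsubsection{Variation of the Scales}

For each $i$, the sequence $(P_{t,i})_t$ is a subsequence of the successive values of $Q_i$. So $V_1$ is at most the total increase of all the $Q_i$ over all steps. This equals $\sum_iQ_i^{\mathrm f}$ plus their total decrease. By~\eqref{eq:cell}, $\sum_iQ_i^{\mathrm f}=\sum_uw_u^{\mathrm f}\le W$, where $u$ ranges over the final cells.

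In a step that leaves $\ell$ unchanged, cells can only move deeper, so no $Q_i$ decreases. The first insertion causes no decrease either. Consider a step that raises $c>0$ to $c'$, and a cell $u$ before that step.
\begin{itemize}[itemsep=0em,topsep=0em]
\item If $w_u\le c'$, the total decrease on $u$ is at most $\sum_{i\in u}Q_i=w_u\le c'$.
\item If $w_u>c'$, then~\eqref{eq:cell} shows that $u$ is a singleton $\{i\}$ with $Q_i=m_i>c'$. After the step we have $m_i'\ge m_i>c'$, so $Q_i'=m_i'$ and there is no decrease.
\end{itemize}
The step thus causes a total decrease of at most $(N+1)c'$. Summing over the distinct values of $c'$ gives
\begin{equation}\label{eq:v1}
V_1\le W+\kappa(N+1)c^{\mathrm f}\le(1+\kappa)W .
\end{equation}

\subsubsection{The Gradient Term}

Fix a step $(t,i)$ and write $g=g_{t,i}$. Let $h,w$ be the values $h_u,w_u$ for the cell containing $i$ before the step, and let $h',w'$ be the corresponding values after it. By~\eqref{eq:cell}, $w\le w'$. Call the step a \emph{hit} if $g^2/U_{t,i}>h^2$.

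Condition on everything before $U_{t,i}$ is drawn, including $\g_t$. If $g=0$, the step contributes nothing to $V_2$, so assume $g\ne0$.

On a hit, $g^2\le g^2/U_{t,i}\le h'^2$, and therefore $g^2/P_{t,i}=w'g^2/h'^2\le w'$.

Without a hit the state does not change, and $g^2/P_{t,i}=wg^2/h^2$. This case is possible only if $g^2\le h^2$, and then the conditional probability of a hit is exactly $g^2/h^2$. So this case contributes at most $w\Prob(\text{hit})\le\E[w'\ind{\text{hit}}]$ to the conditional expectation.

Adding the two cases and summing over all steps, we obtain
\[
\E[V_2]\le2\,\E\Big[\sum_{\text{hits}}w'\Big]\le2\,\E\Big[\sum_{\text{hits}}(c'+m_i')\Big],
\]
where primes denote values after the hit, and $i$ is its coordinate.

At most $N+1$ hits end at any given level $\ell$, because each one after the first adds a node to $\T$. Hence $\sum_{\text{hits}}c'\le\kappa(N+1)c^{\mathrm f}$. Every hit at coordinate $i$ strictly increases $m_i$, since $m_i\le h<m_i'$. Hence $\sum_{\text{hits}}m_i'\le\kappa\sum_im_i^{\mathrm f}$. We conclude that
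\begin{equation}\label{eq:v2}
\E[V_2]\le2\kappa\,\E[W].
\end{equation}

\subsubsection{The Final Level}

Each $U_{t,i}$ is independent of $\g_t$. A union bound and Assumption~\ref{ass:profile} give, for every node $v$ and $z>0$,
\begin{equation}\label{eq:tail}
\Prob(M_v^{\mathrm f}>z)\le\sum_t\sum_{i\in v}\frac{\E[g_{t,i}^2]}{z}\le\frac{\norm{\ab_v}_2^2}{z},
\end{equation}
where $a_i=0$ for dummy coordinates. Since $m_i\le\sqrt{2M_i}$,
\begin{equation}\label{eq:m}
\E[m_i^{\mathrm f}]\le\sqrt2\int_0^\infty\min\{1,a_i^2/z^2\}\,\mathrm dz=2\sqrt2\,a_i .
\end{equation}

Let $\lambda=\lambda_s(\ab)$ and $j_0=\lfloor\log_2s\rfloor$. Let $\ell_*$ be the smallest integer with $2^{\ell_*+j_0}\ge\lambda^2$, and put $\mu_v=\norm{\ab_v}_2^2/2^{\ell_*+j(v)}$. Fewer than $s$ nodes have depth less than $j_0$, and the nodes at each depth partition the coordinates. By subadditivity of $\min\{1,\cdot\}$ and Lemma~\ref{lem:elementary}(a),
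\begin{equation}\label{eq:count}
\sum_v\min\{1,\mu_v\}\le s+\sum_{i=1}^d\sum_{k\ge0}\min\Big\{1,\frac{a_i^2}{2^k\lambda^2}\Big\}\le s+2\sum_{i=1}^d\log_2\Big(1+\frac{a_i^2}{\lambda^2}\Big)=3s .
\end{equation}

Let $k\ge0$ be an integer. If $\ell^{\mathrm f}>\ell_*+k$, then $\T^{\ell_*+k}(\Mb^{\mathrm f})$ has more than $N=6s$ nodes. By~\eqref{eq:count}, more than $3s$ of them have $\mu_v<1$. By~\eqref{eq:tail} and~\eqref{eq:count}, the expected number of nodes of $\T^{\ell_*+k}(\Mb^{\mathrm f})$ with $\mu_v<1$ is at most $3s\,2^{-k}$. Markov's inequality gives $\Prob(\ell^{\mathrm f}>\ell_*+k)\le2^{-k}$.

Put $c_*=\sqrt{2^{\ell_*}\bar d}$. From $2^{\ell_*+j_0}<2\lambda^2$, $2^{j_0}>s/2$ and $\bar d<2d$, we get $c_*\le\lambda\sqrt{8d/s}$. Moreover,
\[
\E[c^{\mathrm f}]\le c_*+c_*\sum_{k\ge0}2^{-k}\big(2^{(k+1)/2}-2^{k/2}\big)=(1+\sqrt2)c_* .
\]
Together with $N+1\le7s$ and~\eqref{eq:m}, this yields
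\[
\E[W]\le2\sqrt2\norm{\ab}_1+48\sqrt{ds}\,\lambda .
\]
By~\eqref{eq:split}, \eqref{eq:v1} and~\eqref{eq:v2}, $\E[\Reg_T]\le\frac{1+3\kappa}{2}D\,\E[W]$. The regret bound follows because $(1+3\kappa)/2<5.625$.

\subsubsection{Size of the State}

The tree takes at most $2N+1=12s+1$ bits. Let $M_{\max}=\max_iM_i>0$. The set $\T^{\ell'}(\Mb)$ is empty for $\ell'=\lceil\log_2M_{\max}\rceil$, and has more than $N$ nodes for $\ell'=\lceil\log_2M_{\max}\rceil-N-1$. Hence $|\ell|\le N+1+|\log_2M_{\max}|$.

Under the range condition, $\rho^{-2}\le M_{\max}\le\rho^2/\min_{t,i}U_{t,i}$. Also $\E[\log_2(1/\min_{t,i}U_{t,i})]\le\log_2(dT)+2$ by a union bound. Integers have a prefix-free code of length $O(\log(2+|\ell|))$, with one codeword reserved for ``undefined''. Jensen's inequality completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}

We give two finitely supported distributions over loss sequences, and let $\mathcal H$ be the union of their supports. Sequences shorter than $T$ are padded with zero losses.

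The first has the single loss $f_1(\x)=\sum_k\epsilon_ka_kx_k$, with independent uniform signs $\epsilon_k$. The learner's expected loss is zero, so its expected regret is $\norm{\ab}_1$.

For the second, put
\[
\lambda=\lambda_{16S}(\ab),\qquad y_i=\frac{a_i^2}{\lambda^2},\qquad\omega_i=\frac12\log_2(1+y_i),\qquad c=\frac\lambda8\sqrt{\frac dS},\qquad\G=\{i:\ c\,\omega_i\ge a_i\}.
\]
Then $\sum_i\omega_i=8S$, and the remaining bound to be proved is $cS/128$. If $\sum_{i\notin\G}\omega_i\ge2S$, then $\norm{\ab}_1\ge2cS$ and the first distribution is enough. From now on we assume
\begin{equation}\label{eq:mass}
\sum_{i\in\G}\omega_i\ge6S .
\end{equation}

\subsubsection{The Hard Distribution}

For $i\in\G$, define
\[
n_i=\big\lceil(c\,\omega_i/a_i)^2\big\rceil,\qquad q_i=\big\lceil4\sqrt{1+y_i}\big\rceil,\qquad B_i=\frac{c\,\omega_i}{4n_i},\qquad p_i=\frac{n_i}{4n},\qquad\text{where }n=\max_{i\in\G}n_i .
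\]
We have $n_i\le2(c\,\omega_i/a_i)^2$ and $q_i\le5\sqrt{1+y_i}$. Lemma~\ref{lem:elementary}(b) gives $\omega_iq_i\le\frac{5}{2\ln2}y_i\le4y_i$. Therefore
\[
\sum_{i\in\G}n_iq_i\le\frac{2c^2}{\lambda^2}\sum_{i\in\G}\omega_i\cdot\frac{\omega_iq_i}{y_i}\le\frac{64Sc^2}{\lambda^2}=d .
\]
So we can fix disjoint groups of coordinates, with $1+n_i(q_i-1)$ coordinates in group $i$.

Independently for each group, assign roles by a uniformly random permutation. One coordinate $k_i$ is \emph{heavy}. The others are \emph{light} and form $n_i$ numbered batches of size $q_i-1$.

There are $n\le d$ epochs of $L=\lceil(a_{\max}/a_{\min})^2\rceil$ rounds each. For every epoch, draw the following independently of each other and of everything else:
\begin{itemize}[itemsep=0em,topsep=0em]
\item for each $i\in\G$, a coin that \emph{selects} group $i$ with probability $p_i$;
\item a uniform sign $\epsilon_k$ for each $k\in[d]$;
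\item a uniform time $\tau\in[L]$.
\end{itemize}
Suppose group $i$ has been selected $r$ times in earlier epochs. It is \emph{exhausted} if $r\ge n_i$. It is \emph{active} if it is selected now and is not exhausted. Whether or not it is active, let $A_i$ consist of $k_i$ and the batch numbered $\min\{r+1,n_i\}$. Thus $|A_i|=q_i$.

In round $j\le\tau$ of the epoch, the loss is
\begin{equation}\label{eq:loss}
\sum_{i\text{ active}}\Big(-\frac{B_i}{L}\sum_{k\in A_i}\epsilon_kx_k+\ind{j=\tau}\cdot2B_i|x_{k_i}|\Big).
\end{equation}
In rounds $j>\tau$ it is zero. The subgradient of $|\cdot|$ at zero is taken to be zero.

We check that these sequences belong to $\mathcal F_T(\ab)$. By the definition of $n_i$, we have $B_i\sqrt{n_i}\le a_i/4$. Group $i$ is active at most $n_i$ times, so the squared gradients at $k_i$ sum to at most $n_i(B_i^2/L+9B_i^2)\le a_i^2$. A light coordinate has non-zero gradients in at most one epoch, and their squares sum to at most $B_i^2/L\le a_{\min}^2$. Any permutation with $\pi(k_i)=i$ for all $i\in\G$ therefore works.

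The non-zero gradient entries in group $i$ have magnitude between $B_i/L$ and $3B_i$. Since $a_i/(4d)\le B_i\le a_i/4$ and $L\le2(a_{\max}/a_{\min})^2$, they lie in the stated range.

As comparator, take the point that equals $\epsilon_k$ at each light coordinate $k$ that appears in~\eqref{eq:loss}, using the sign from that epoch, and is zero elsewhere. We show that every epoch contributes at least $cS/(128n)$ to the expected regret against this point.

\subsubsection{From Regret to Identifying Heavy Coordinates}

Fix an epoch. Let $\sigma$ and $z_1,\dots,z_d$ be the state and the registers at its start. Let $\gamma\in\R^d$ be the gradient of the linear part of~\eqref{eq:loss}.

For $j\in[L]$, let $\xi_j$ be the point that the optimizer would play in round $j$ of the epoch after receiving $\gamma$ in each of the rounds $1,\dots,j-1$. This point does not depend on $\tau$, and it is the point actually played whenever $j\le\tau$. By Definition~\ref{def:model},
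\begin{equation}\label{eq:monotone}
\xi_{j,k}=F_{j,k}(z_k;\sigma,\gamma,R),
\end{equation}
where $F_{j,k}$ takes values in $[-1,1]$. It is non-decreasing in its first argument, being a composition of non-decreasing maps.

Let $\nu_j=\Prob(\tau\ge j)\le1$, so that $\sum_j\nu_j\ge L/2$. Averaged over $\tau$, an active group $i$ contributes
\begin{equation}\label{eq:epoch}
\frac{B_i}{L}\sum_{j=1}^L\Big(\nu_j\!\!\sum_{k\in A_i\setminus\{k_i\}}\!\!(1-\epsilon_k\xi_{j,k})-\nu_j\epsilon_{k_i}\xi_{j,k_i}+2|\xi_{j,k_i}|\Big)\ \ge\ \frac{B_i}{L}\sum_{j=1}^L\nu_jC_{i,j}
\end{equation}
to the regret, where
\[
C_{i,j}=|\xi_{j,k_i}|+\sum_{k\in A_i\setminus\{k_i\}}(1-\epsilon_k\xi_{j,k})\ge0 .
\]

Fix $j$ and an active group $i$. For $k\in A_i$, let $F_k^+(z)$ and $F_k^-(z)$ be the function in~\eqref{eq:monotone} with the sign $\epsilon_k$ in $\gamma$ set to $+1$ and to $-1$. Define the \emph{responsiveness}
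\[
r_k=\sup_{z\in\R}\tfrac12\big(F_k^+(z)-F_k^-(z)\big)\le1 .
\]
This is a universally measurable function of $(\sigma,\gamma,R)$. It depends neither on $\epsilon_k$ nor on the registers.

The sign $\epsilon_k$ is independent of the registers, the state, the tape, the roles, the coins and the other signs. So we may average over it with all of these fixed. For a light coordinate,
\begin{equation}\label{eq:light}
\E_{\epsilon_k}[1-\epsilon_k\xi_{j,k}]=1-\tfrac12\big(F_k^+(z_k)-F_k^-(z_k)\big)\ge1-r_k .
\end{equation}
For the heavy coordinate $k=k_i$, take any $z\in\R$. Monotonicity and $|F_k^\pm|\le1$ give
\begin{align*}
F_k^+(z_k)&\ge F_k^+(z)\ge F_k^+(z)-F_k^-(z)-1&&\text{if }z\le z_k,\\
-F_k^-(z_k)&\ge-F_k^-(z)\ge F_k^+(z)-F_k^-(z)-1&&\text{if }z\ge z_k .
\end{align*}
Taking the supremum over $z$ yields $|F_k^+(z_k)|+|F_k^-(z_k)|\ge2r_k-1$. Hence
\begin{equation}\label{eq:heavy}
\E_{\epsilon_{k_i}}|\xi_{j,k_i}|\ge(r_{k_i}-\tfrac12)_+ .
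\end{equation}

Let $\hat k_i$ minimize $r_k$ over $k\in A_i$, with ties broken by index. For an inactive group, let $\hat k_i=\min A_i$. The right sides of~\eqref{eq:light} and~\eqref{eq:heavy} are non-negative. If group $i$ is active and $\hat k_i\ne k_i$, then two of them sum to at least
\[
(1-r_{\hat k_i})+(r_{k_i}-\tfrac12)\ge\tfrac12 .
\]
Consequently,
\begin{equation}\label{eq:guess}
\E\big[\ind{i\text{ active}}\,C_{i,j}\big]\ge\tfrac12\,\Prob\big(i\text{ active},\ \hat k_i\ne k_i\big).
\end{equation}

\subsubsection{From Identification to Bits}

Let $Y$ consist of the tape $R$, the coins of all earlier epochs, and the unordered sets $(A_i)_{i\in\G}$. Given the earlier coins, $A_i$ is the image of a fixed set of roles under a uniformly random permutation. Hence, given $Y$, the heavy coordinates are independent, and $k_i$ is uniform on $A_i$.

Put $b_i=\log_2q_i\ge2+\omega_i$ and $I_i=I(k_i;\sigma\mid Y)$. By Lemma~\ref{lem:information}(a) and (b),
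\begin{equation}\label{eq:information}
\sum_{i\in\G}I_i\le H(\sigma)\le S .
\end{equation}

Let $Z$ consist of the coins and signs of the current epoch. It is independent of $(Y,\sigma,(k_i)_{i\in\G})$. The vector $\gamma$ is a function of $(Y,Z)$, because the linear part of~\eqref{eq:loss} treats all members of $A_i$ alike. So $\hat k_i$ is a function of $(Y,\sigma,Z)$.

Condition on group $i$ being selected. This is an event about $Z$, so the conditional entropy of $k_i$ given $(Y,\sigma,Z)$ is still $b_i-I_i$. Apply Lemma~\ref{lem:information}(c) to the rank of $k_i$ within $A_i$. It gives
\[
\Prob\big(\hat k_i\ne k_i\mid i\text{ selected}\big)\ge1-\frac{1+I_i}{b_i}\ge\frac12-\frac{I_i}{b_i}.
\]
By Markov's inequality, group $i$ is exhausted with probability at most $np_i/n_i=1/4$. This event is independent of the current coin. Therefore
\begin{equation}\label{eq:error}
\Prob\big(i\text{ active},\ \hat k_i\ne k_i\big)\ge p_i\Big(\frac14-\frac{I_i}{b_i}\Big)_+ .
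\end{equation}

The right side does not depend on $j$. We combine~\eqref{eq:epoch}, \eqref{eq:guess} and~\eqref{eq:error}, and use $B_ip_i=c\,\omega_i/(16n)$ and $\omega_i\le b_i$. The expected regret of the epoch is at least
\[
\sum_{i\in\G}\frac{B_ip_i}{4}\Big(\frac14-\frac{I_i}{b_i}\Big)_+\ \ge\ \frac{c}{64n}\sum_{i\in\G}\Big(\frac{\omega_i}{4}-I_i\Big)\ \ge\ \frac{cS}{128n},
\]
where the last step uses~\eqref{eq:mass} and~\eqref{eq:information}. The $n$ epochs together give $cS/128=2^{-10}\sqrt{dS}\,\lambda$. Some sequence in the support attains at least this average.\qed

\subsection{Proofs of Corollaries~\ref{cor:worst} and~\ref{cor:power}}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
Lemma~\ref{lem:elementary}(c) gives $s\le\norm{\ab}_1/(\lambda_s(\ab)\ln2)$. Substituting this into Theorem~\ref{thm:upper} proves the upper bound, since $270/\ln2<390$.

For the converse, let $16S$ entries of $\ab$ equal $1/(16S)$, and let the others equal $1/d$. Then $\norm{\ab}_1\le2$ and $a_{\max}/a_{\min}\le d$. At $\lambda=1/(16S)$, the sum in Definition~\ref{def:resolution} is at least $16S$. Hence $\lambda_{16S}(\ab)\ge1/(16S)$, and Theorem~\ref{thm:lower} gives regret at least $2^{-14}\sqrt{d/S}$.
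\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Let $\beta>1/2$, and let $1\le s\le d$ be an integer. At $\lambda=s^{-\beta}$, each of the first $s$ terms in Definition~\ref{def:resolution} is at least one. So $\lambda_s(\ab)\ge s^{-\beta}$.

Let $C_\beta=\int_0^\infty\log_2(1+z^{-2\beta})\,\mathrm dz$, which is finite. The integrand is decreasing, so $\sum_i\log_2(1+(k/i)^{2\beta})\le C_\beta k$ for every real $k>0$. Taking $k=s/C_\beta$ gives $\lambda_s(\ab)\le(C_\beta/s)^\beta$. These two estimates, applied at $S$ and at $16S$, prove the first claim.

For $\beta<1/2$, the inequality $\ln(1+y)\le y$ gives $\lambda_1(\ab)\le\norm{\ab}_2/\sqrt{\ln2}$. The second claim follows because $\sqrt d\norm{\ab}_2$ and $\norm{\ab}_1$ are both $\Theta(d^{1-\beta})$.
\end{proof}

\subsection{Technical Lemmas}

The first lemma is the usual analysis of adaptive gradient descent~\citep{duchi2011,mcmahan2010}, written for scales that may decrease.

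\begin{lem}\label{lem:regret}
Let $\Pb_0=\mathbf 0$, and let $\Pb_t\in\R^d_+$ satisfy $P_{t,i}>0$ whenever $g_{t,i}\ne0$. Under Assumption~\ref{ass:domain}, the update in line 9 of Algorithm~\ref{alg:adatrie} satisfies~\eqref{eq:split}.
\end{lem}

\begin{proof}
Fix $\x\in\X$. First-order optimality of $\x_{t+1}$ gives
\[
2D\inner{\g_t}{\x_{t+1}-\x}\le\norm{\x_t-\x}_{\Pb_t}^2-\norm{\x_{t+1}-\x}_{\Pb_t}^2-\norm{\x_{t+1}-\x_t}_{\Pb_t}^2 .
\]
Young's inequality gives
\[
2D\inner{\g_t}{\x_t-\x_{t+1}}\le D^2\sum_i\frac{g_{t,i}^2}{P_{t,i}}+\norm{\x_{t+1}-\x_t}_{\Pb_t}^2 .
\]
Add the two and sum over $t$. The distance terms total at most $\sum_{t,i}(P_{t,i}-P_{t-1,i})(x_{t,i}-x_i)^2\le D^2V_1$. Divide by $2D$ and use $f_t(\x_t)-f_t(\x)\le\inner{\g_t}{\x_t-\x}$.
\end{proof}

\begin{lem}\label{lem:elementary}
For every $y\ge0$:
\[
\textnormal{(a)}\ \sum_{k\ge0}\min\{1,2^{-k}y\}\le2\log_2(1+y),\qquad
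\textnormal{(b)}\ \ln(1+y)\le\frac{y}{\sqrt{1+y}},\qquad
\textnormal{(c)}\ \ln(1+y^2)\le y .
\]
\end{lem}

\begin{proof}
(a) For $y\le1$, the sum equals $2y$, and $y\le\log_2(1+y)$ by concavity. For $y>1$, write $y=2^Kz$ with $K\ge0$ an integer and $1\le z<2$. The sum equals $K+1+z\le K+2+\log_2z=\log_2(4y)$, and $4y\le(1+y)^2$.

(b) With $1+y=e^{2z}$, the claim reads $z\le\sinh z$.

(c) Both sides vanish at zero, and the derivative of the left side is $2y/(1+y^2)\le1$.
\end{proof}

\begin{lem}[Standard facts, see \citealp{cover2006}, Chapters 2 and 5]\label{lem:information}
\leavevmode
\begin{enumerate}[label=\textnormal{(\alph*)},itemsep=0em,topsep=0em]
\item If $\sigma$ takes values in a prefix-free set of binary strings, then $H(\sigma)$ is at most its expected length.
\item If finite-valued $K_1,\dots,K_m$ are independent given $Y$, then $\sum_iI(K_i;\sigma\mid Y)\le I(K_1,\dots,K_m;\sigma\mid Y)\le H(\sigma)$.
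\item (Fano's inequality) If $K$ takes $q$ values and $\hat K$ is a function of $V$, then $H(K\mid V)\le1+\Prob(\hat K\ne K)\log_2q$.
\end{enumerate}
\end{lem}

\end{document}
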